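\documentclass[12pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[parfill]{parskip}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Ls}{L^\star}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Amplification: How Gradient Descent Drives Nonlinear Networks to the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network is trained by gradient descent with step size $\eta$, the largest Hessian eigenvalue $S$ typically rises to $2/\eta$ and stays there. \citet{damian} explained why the rise stops. They took the rise itself, called \emph{progressive sharpening}, as an assumption and asked where it comes from. Existing proofs concern linear networks, quadratic models and minimal examples.

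We prove progressive sharpening for nonlinear networks of any depth and width. While a network learns input features of small scale $\delta$, its gain on those features increases monotonically, and the squared gain is a lower bound on $S$. We call this property \emph{self-amplification}. For a class of architectures that includes residual networks with arbitrary smooth blocks, $S$ is at least proportional to the loss decrease divided by $\delta$, and as $\delta\to0$ gradient descent reaches $2/\eta$ for every fixed $\eta$. Along the sharpness-constrained flow we prove that $\nabla L\cdot\nabla S<0$ at most times, and in fact that the two gradients become antiparallel. For piecewise linear networks we also give a bound with no small parameter, valid on arbitrary data at every step, which yields power laws between sharpness and loss.
\end{abstract}

\section{Introduction}

\subsection{Progressive Sharpening}

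Classical optimization theory treats curvature as a property of the problem and chooses the step size to match it. In deep learning the curvature changes by orders of magnitude during training, and usually in the same direction.

\begin{definition}
The sharpness of a loss $L$ is $S(\theta):=\lambda_{\max}(\nabla^2L(\theta))$. The progressive sharpening coefficient $\alpha(\theta)$ is the directional derivative of $S$ along $-\nabla L(\theta)$. If the top eigenvalue is simple, then $\alpha=-\nabla L\cdot\nabla S$.
\end{definition}

\citet{cohen21}, following \citet{jastrzebski}, found that $S$ grows until it meets the stability threshold $2/\eta$. Training then continues at this \emph{edge of stability}. \citet{damian} showed that oscillations push $S$ back down, so that gradient descent tracks a trajectory constrained to $\{S\le2/\eta\}$. Their first assumption is that $\alpha>0$ along that trajectory. This leaves two questions.

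\paragraph{Reaching the edge.} Why does the sharpness rise to $2/\eta$, however small $\eta$ is?

\paragraph{Remaining at the edge.} Why does the loss gradient keep pushing against the constraint?

Neither statement holds for every loss, since a linear model has constant sharpness. An answer must use some property of networks and of data. Yet the phenomenon appears with nearly every architecture and activation, so that property cannot be very specific. A recent survey lists a quantitative explanation for nonlinear networks as an open problem \citep{simon}.

\subsection{Self-Amplification: The Implicit Bias of Slow Learning}

The property of the data that we use is ill-conditioning: some informative input directions have small scale $\delta$. Let $w$ be the first-layer weights attached to these \emph{weak features}, and let $\phi$ contain all other parameters. Every smooth network responds linearly to a small perturbation of its input, so
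\begin{equation}\label{eq:expansion}
L(\phi,w)=L_0(\phi)-\delta\ip{w}{G(\phi)}+O(\delta^2\norm{w}^2).
\end{equation}
The functions $L_0$ and $G$ may be arbitrarily nonlinear. Linearity in $w$ alone already forces a monotonicity.

\begin{lemma}[Self-Amplification Property]\label{lem:simple}
Drop the error term in \eqref{eq:expansion} and suppose that $L_0\ge\Ls$. Once gradient flow has $L<\Ls$, the gain $\gamma:=(\Ls-L)/(\delta\norm{w})$ satisfies $\dot\gamma\ge\norm{\dot\phi}^2/(\delta\norm{w})$.
\end{lemma}

Thus any movement of the rest of the network raises the gain. The later layers cannot tell a weak feature from a change in the first-layer bias, so amplifying the former also raises the curvature in the latter. This gives $S\gtrsim\gamma^2$.

We turn this mechanism into three results.
\begin{itemize}[leftmargin=*]
\item For gradient descent with a fixed step size, the gain is monotone up to $o(1)$ in every smooth architecture. Under a scaling condition on the architecture, $S\gtrsim(\Ls-L)/\delta$ and the sharpness reaches $2/\eta-o(1)$ (Theorem~\ref{thm:main}). Corollary~\ref{cor:random} gives a version from random initialization with no assumption on the trajectory.
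\item Along the constrained trajectory, $\alpha>0$ at most times, and $-\nabla L$ aligns with $\nabla S$ (Theorem~\ref{thm:edge}).
\item For piecewise linear networks, the sharpness controls the Sobolev norm of the learned function, with no scale separation in the data (Theorem~\ref{thm:relu}). In leaky ReLU and residual networks, stable training on two touching classes forces $S\gtrsim L^{-1/2}$.
\end{itemize}
Section~\ref{sec:future} states what these results do not cover.

\section{Related Work}

The constrained trajectory of \citet{damian} was extended to several unstable eigenvalues by the central flow of \citet{central}, which \citet{berthier} derived formally in a sharp-valley limit. These works describe what happens if the loss pushes the sharpness upward. We study why it does.

Sharpening has been analyzed in two-layer linear networks, using the output-layer norm as a proxy \citep{li}, in quadratic regression \citep{agarwala}, in diagonal and deep linear networks \citep{even,marion,yoo}, and in a minimal ReLU classifier \citep{nguyen}. The works closest to our data model are \citet{rosenfeld}, who argue that amplifying small features also amplifies large ones, and \citet{liu}, who analyze a two-layer linear network with two input scales. The idea that unequal feature scales cause sharpening comes from this line of work. Our contribution is a monotonicity principle that proves it without a formula for the network. The principle is related to the growth of the normalized margin in homogeneous networks \citep{lyu}, but it needs only approximate linearity in one block of parameters.

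Theorem~\ref{thm:relu} uses two known tools. One is the comparison between input gradients and first-layer gradients of \citet{ma}, and the other is the balancing law of \citet{du}. \citet{macdonald} proposed, as an ansatz, that growth of the input Jacobian causes sharpening. The comparison in \citep{ma} does not imply this, because it involves the norm of the first layer. We control that norm by the sharpness itself. For two-layer ReLU networks, related bounds are known at stable minima \citep{mulayoff,wu}.

\section{Setup}\label{sec:setup}

A training example has input $x=(u,\delta\xi)$ and label $y$. We call $u$ the strong features and $\xi$ the weak features. The first layer computes
\[
Wu+\delta w\xi+b\in\mathbb{R}^m,
\]
and the output $f_\theta(x)$ depends on $w$, $\xi$ and $b$ only through this vector. We write $\theta=(\phi,w)$, where $\phi$ contains $W$, $b$ and all later parameters, and we set $L(\theta):=\E\,\ell(f_\theta(x),y)$. Norms of parameters are Euclidean.\footnote{The product $w\xi$ may be replaced by any bilinear map. This allows weight sharing across tokens when each position has its own bias, as with learned positional embeddings.}

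\begin{assumption}[Smoothness]\label{as:smooth}
The law of $(u,\xi,y)$ is compactly supported and does not depend on $\delta$. The network and $\ell$ are smooth, and $\ell$ has positive definite Hessian in its first argument.
\end{assumption}

This allows finite training sets, the squared loss and the logistic loss. Let $g_\phi(u)$ be the output when $w=0$, and let $J_\phi(u):=\partial g_\phi(u)/\partial b$. Then \eqref{eq:expansion} holds with
\begin{equation}\label{eq:G}
L_0(\phi)=\E\,\ell(g_\phi(u),y),\qquad \ip{w}{G(\phi)}=-\E\big[\nabla\ell(g_\phi(u),y)^\top J_\phi(u)\,w\xi\big].
\end{equation}
Let $S_0$ be the sharpness of $L_0$. Let $\Ls$ be the smallest loss achievable by any function of $u$ alone.

\begin{assumption}[The Strong Features Can Be Fit]\label{as:fit}
The valley $\V:=\{\phi:L_0(\phi)=\Ls\}$ is nonempty.
\end{assumption}

We do not assume that $\V$ is a manifold or that the Hessian has an eigengap.

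\begin{lemma}[Gain Implies Curvature]\label{lem:gain}
There is a constant $c_0>0$ such that $S_0(\phi)\ge c_0\norm{G(\phi)}^2$ for all $\phi\in\V$.
\end{lemma}

These two assumptions suffice for monotonicity. For unbounded growth, the network must also be able to raise its gain without disturbing what it has already learned.

\begin{assumption}[Existence of an Amplifier]\label{as:amp}
There are a continuous vector field $X(\phi)$ and a constant $K\ge0$ such that
\[
\partial_Xg_\phi(u)=0\quad\text{and}\quad\partial_XJ_\phi(u)=J_\phi(u)
\]
for all $\phi$ and all $u$ in the support of the data, and $\norm{X(\phi)}\le\norm{\phi}+K$ on $\V$.
\end{assumption}

This condition does not refer to the training trajectory or to the sharpness.

\begin{lemma}\label{lem:examples}
Assumption~\ref{as:amp} holds for the following networks.
\begin{enumerate}[label=(\Alph*)]
\item Residual networks $z_0=Wu+\delta w\xi+b$, $z_{l+1}=z_l+V_l\,\sigma_l(U_lz_l)$, $f=Az_D$, where the blocks $\sigma_l$ are arbitrary smooth maps, possibly with their own parameters.
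\item Networks $f=a^\top\psi_\vartheta(Wu+\delta w\xi+b)+\beta^\top e(u)$ with an arbitrary smooth body $\psi_\vartheta$, when $u$ takes finitely many values whose fixed encodings $e(u)$ are linearly independent.
\end{enumerate}
\end{lemma}

Case (A) includes tanh, GELU and gated blocks and softmax attention. It excludes normalization of the residual stream. If $u$ is constant and $e=1$, the last term in (B) is the ordinary output bias, so (B) then contains every smooth multilayer perceptron.

\section{The Self-Amplification Property of Gradient Descent}\label{sec:heuristic}

This section ignores the error term in \eqref{eq:expansion} and uses gradient flow. Section~\ref{sec:theory} makes neither simplification. Throughout the paper we write
\[
Q:=\Ls-L,\qquad \Delta:=L_0-\Ls\ge0,\qquad \rho:=\norm{w},\qquad \gamma:=\frac{Q}{\delta\rho}.
\]

\subsection{Three Stages of Progressive Sharpening: A Heuristic Derivation}

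\paragraph{Stage 1: Fitting the Strong Features.} The gradient in $w$ is $O(\delta)$. At first $w$ is therefore frozen, while $\phi$ descends to $\V$. The sharpness may rise or fall in this stage.

\paragraph{Stage 2: Alignment.} Over times of order $1/\delta$ we have $\dot w=\delta G(\phi)$. The weights $w$ become positively correlated with $G$, and the loss drops below $\Ls$.

\paragraph{Stage 3: Amplification.} The force that moves $\phi$ along $\V$ is $\delta\nabla_\phi\ip{w}{G(\phi)}$. When $w$ is parallel to $G$, this is a positive multiple of $\nabla\norm{G}^2$. Gradient descent on the loss then performs gradient \emph{ascent} on the lower bound in Lemma~\ref{lem:gain}. A larger $G$ makes $w$ grow faster, which in turn strengthens the force.

\subsection{Analyzing the simplified dynamics}

The vectors $w$ and $G$ need not be parallel, and $\V$ may be singular. Working with $\gamma$ avoids both difficulties.

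\begin{proof}[Proof of Lemma~\ref{lem:simple}]
We have $\rho\dot\rho=\delta\ip{w}{G}=Q+\Delta\ge Q>0$ and $\dot Q=\norm{\dot\theta}^2\ge\dot\rho^2+\norm{\dot\phi}^2$. Hence $\delta\rho\dot\gamma=\dot Q-\dot\rho\,Q/\rho\ge\norm{\dot\phi}^2$.
\end{proof}

An amplifier prevents $\phi$ from standing still. By \eqref{eq:G}, it satisfies $\partial_XL_0=0$ and $\partial_XG=G$, so $X\cdot\dot\phi=\rho\dot\rho$. If $\norm{\phi}\lesssim\rho$, then $\phi$ must move about as fast as $w$. If $\norm{\phi}\gg\rho$, then it has already moved far. Either way the gain increases, and we will show that $\gamma\gtrsim\rho$. Therefore
\[
S\gtrsim\gamma^2\gtrsim\gamma\rho=Q/\delta .
\]

\subsection{Relationship with the constrained trajectory}

The constraint $S\le2/\eta$ caps the gain. By the same monotonicity, $\phi$ must then slow down relative to $w$. But $\rho$ keeps growing, and with it the force on $\phi$ in the direction $X$. Only the constraint can cancel this force. Hence almost all of $-\nabla L$ must point along $\nabla S$.

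\section{Theoretical Results}\label{sec:theory}

\subsection{Notation}

We place the iterates $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$ at the \emph{iteration times} $t=\eta k$ and interpolate linearly to obtain $\theta(t)$. The case $\eta=0$ denotes gradient flow, for which every time is an iteration time. Let
\[
T_M:=\inf\{t\ge0:S(\theta(t))>M\}.
\]
Limits are taken as $\delta\to0$, with the network, the law of $(u,\xi,y)$ and $\eta$ held fixed.

\begin{definition}
For $R\ge1$, a point $\theta$ is $R$-admissible if $\norm{\theta}\le R$ and $L(\theta)\le\Ls-\delta/R$.
\end{definition}

Admissibility says that the network has begun to use the weak features. Section~\ref{sec:random} shows how training arrives at such a point.

\subsection{Sharpening Theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:fit} hold. Fix $R\ge1$, $M>0$ and $\eta\ge0$ with $\eta M<2$, and let $\theta(0)$ be $R$-admissible.
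\begin{enumerate}[label=(\alph*)]
\item For every $T$, uniformly over $t_1\le t\le\min(T_M,T/\delta)$ with $t_1$ an iteration time,
\begin{align*}
S(\theta(t))&\ge c_0\gamma(t)^2-o(1),\tag{Sharpness}\\
\gamma(t)&\ge(1-o(1))\,\gamma(t_1)\exp\left(\frac{\norm{\phi(t)-\phi(t_1)}^2}{\rho(t)^2}\right).\tag{Monotonicity}
\end{align*}
\item Let Assumption~\ref{as:amp} hold as well. There is $c>0$, independent of $M$, $\eta$ and $\delta$, such that for all small enough $\delta$ and all $t\le T_M$,
\begin{equation}
S(\theta(t))\ge c\,\frac{\Ls-L(\theta(t))}{\delta}\qquad\text{and}\qquad S(\theta(t))\ge c\,e^{c\delta t}.\tag{Growth}
\end{equation}
In particular, $T_M\le\log_+(M/c)/(c\delta)$.
\end{enumerate}
\end{theorem}

The proof shows that the steps have length $O(\sqrt\delta)$ up to time $T_M$. Since $M<2/\eta$ is arbitrary, the iterates themselves reach sharpness $2/\eta-o(1)$. They pass each fixed level $M$ while the loss is still within $O(\delta)$ of $\Ls$, so before any fixed part of the weak signal has been learned. Both rates in (b) are attained in Appendix~\ref{app:toy}.

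\subsection{Progressive Sharpening Along the Constrained Trajectory}

We use the continuous-time form of the constrained trajectory \citep{central}, which allows any number of eigenvalues at the threshold. The subdifferential of the sharpness is
\[
\partial S(\theta)=\{\nabla^3L(\theta)[\Sigma]:\Sigma\succeq0,\ \operatorname{tr}\Sigma=1,\ \nabla^2L(\theta)\Sigma=S(\theta)\Sigma\}.
\]

\begin{definition}
A constrained trajectory is an absolutely continuous curve in $\{S\le2/\eta\}$ such that, at almost every time, $\dot\theta=-\nabla L$ if $S<2/\eta$, and $\dot\theta$ is the projection of $-\nabla L$ onto the cone $\{z:\ n\cdot z\le0\text{ for all }n\in\partial S\}$ if $S=2/\eta$. Its relative speed is $\chi:=\norm{\dot\theta}/\norm{\nabla L}$.
\end{definition}

We have $\chi<1$ exactly when $S=2/\eta$ and $\alpha>0$. If the top eigenvalue is also simple, then
\[
\frac{-\nabla L\cdot\nabla S}{\norm{\nabla L}\,\norm{\nabla S}}=\sqrt{1-\chi^2}.
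\]

\begin{assumption}[Regular Threshold]\label{as:reg}
If $\phi\in\V$ and $S_0(\phi)=2/\eta$, then $0\notin\partial S_0(\phi)$.
\end{assumption}

For analytic $L_0$ this excludes at most countably many $\eta$, because a locally Lipschitz subanalytic function has finitely many Clarke critical values on each compact set \citep{bolte}.

\begin{theorem}\label{thm:edge}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and fix $\eta>0$ and $R\ge1$. There is a constant $C$ with the following property. For every $\bar R\ge R$ there is $Q_*>0$ such that, for all small enough $\delta$, every constrained trajectory that starts at an $R$-admissible point and has $\norm{\phi}\le\bar R$ and $Q\le Q_*$ on $[0,\tau]$ satisfies
\begin{equation}\label{eq:size}
\norm{\theta(t)}\le C(1+\delta t),\qquad C^{-1}\le\frac{Q(t)}{\delta(1+\delta t)}\le C\qquad(t\le\tau)
\end{equation}
and
\begin{equation}\label{eq:align}
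\int_0^\tau\frac{\chi(t)^2}{t+1/\delta}\,dt\le C,\qquad\int_0^\tau\chi(t)^2\,dt\le\frac{C\bar R^2}{\delta}.
\end{equation}
\end{theorem}

The constant $C$ does not depend on $\bar R$. By \eqref{eq:size}, the restrictions on $\phi$ and $Q$ therefore hold automatically on $[0,T/\delta]$ for any fixed $T$, once $\bar R$ is large and $\delta$ is small. The first bound in \eqref{eq:align} then says that the mean of $\chi^2$ is at most $\epsilon$ in all but $O(1/\epsilon)$ of the windows $[2^j/\delta,2^{j+1}/\delta]$, $j\ge0$, however large $T$ is.

If $\phi$ stays bounded, the theorem applies until the loss has fallen by the constant $Q_*$. This takes time of order $\delta^{-2}$. By the second bound, $\alpha>0$ during all but an $O(\delta)$ fraction of that time.

In this sense, Theorem~\ref{thm:edge} proves the progressive sharpening assumption of \citet{damian}. It also proves their stronger assumption that the cosine between $-\nabla L$ and $\nabla S$ is of order one.

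\subsection{Starting from Random Initialization}\label{sec:random}

Call the trajectory of the same algorithm on $L_0$ the \emph{coarse trajectory}.

\begin{lemma}[Entry Lemma]\label{lem:entry}
Let Assumptions~\ref{as:smooth} and~\ref{as:fit} hold, and let $\eta M<2$. Suppose that the coarse trajectory from $\phi_0$ converges to a point $\phi^\star\in\V$, that $\norm{\nabla L_0}^2\ge\mu\Delta$ near $\phi^\star$ for some $\mu>0$, and that $G^\star:=G(\phi^\star)\ne0$. There is $\epsilon_*>0$ such that the following holds whenever $\ip{w_0}{G^\star}\ge-\epsilon_*\norm{G^\star}$. For some $R$ and all small enough $\delta$, the trajectory from $(\phi_0,w_0)$ exceeds sharpness $M$ or reaches an $R$-admissible iterate within time $O(1/\delta)$.
\end{lemma}

For the networks in case (B), the hypotheses on the coarse trajectory can be removed.

\begin{corollary}\label{cor:random}
Consider case (B) with the squared loss, where $\psi$ is real analytic and $\psi_\vartheta$ is not affine for some $\vartheta$. Suppose that the values of $u$ are affinely independent and that $\operatorname{Cov}(y,\xi\mid u)\ne0$ for at least one of them. Draw $\phi_0$ from any density, and independently draw $w_0$ with i.i.d.\ $N(0,\varsigma^2)$ entries. Then for $\eta=0$ and for all but finitely many $\eta>0$, and for every $M<2/\eta$,
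\[
\liminf_{\delta\to0}\mathbb{P}(T_M<\infty)\ge\frac12\qquad\text{and}\qquad\lim_{\varsigma\to0}\,\liminf_{\delta\to0}\mathbb{P}(T_M<\infty)=1 .
\]
\end{corollary}

The initial sharpness stays bounded as $\delta\to0$, whereas $M$ can be as large as $\eta$ allows. The corollary thus gives sharpening by an arbitrary factor in tanh, GELU and swish networks of any depth and width.

\section{Piecewise Linear Networks on Arbitrary Data}\label{sec:relu}

In a piecewise linear network the response to the first layer is exactly homogeneous, and no small parameter is needed. This section uses none of Assumptions~\ref{as:smooth}--\ref{as:reg}. The loss is $L=\frac12\E(f_\theta(x)-y)^2$, for any data with finite second moments.

\begin{definition}
A rectifier network is a computation graph with the following structure. The input enters only through a dense layer $Wx+b$. The intermediate operations are linear maps, sums, additions of biases and entrywise maxima. The output is $a^\top\sigma(z)$, where $\sigma(z)=\max(z,\kappa z)$ with $\kappa\in[0,1]$, and $z$ has its own bias $b'$, which may be $b$. The parameters $W,b,b',a$ are not used elsewhere.
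\end{definition}

Derivatives are taken with the active branch of every maximum held fixed, as in automatic differentiation, and $S$ refers to this Hessian. The results also hold for the Gauss--Newton matrix. Let $\omega$ collect $W$ and all biases, and define
\[
\Dir:=\E\norm{\nabla_xf_\theta}^2,\qquad \pi^2:=\frac{\sum_ja_j^2\,(\E\,\sigma'(z_j))^2}{\norm{a}^2},\qquad V_k:=\sum_{j<k}\norm{\theta_{j+1}-\theta_j}^2,
\]
with $\pi:=1$ if $a=0$. For leaky ReLU networks, $\pi\ge\kappa$. For ReLU residual networks with a linear readout, $\pi=1$. For plain ReLU networks, $\pi$ is a weighted firing rate of the last hidden layer.

\begin{theorem}\label{thm:relu}
Train a rectifier network by gradient descent with any initialization, step sizes and minibatches. At every step $k$ with $\pi_k>0$,
\[
\Dir_k\le S_k\left(\norm{\omega_0}^2+V_k+S_k/\pi_k^2\right).
\]
\end{theorem}

Neither the depth nor the initial hidden weight matrices appear in this bound. To learn a steep function, the algorithm must sharpen, accumulate a large $V_k$, or silence its last hidden layer.

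Stable training cannot accumulate a large $V_k$. Say that full-batch gradient descent is \emph{$\epsilon$-stable up to step $k$} if
\begin{equation}\label{eq:stable}
L(\theta_0)-L(\theta_k)\ge\epsilon\eta\sum_{j<k}\norm{\nabla L(\theta_j)}^2 .
\end{equation}
For a smooth loss, this says that a weighted mean of the curvature along the steps is at most $2(1-\epsilon)/\eta$; compare \citet{litman}. It implies $V_k\le V_*:=\eta L(\theta_0)/\epsilon$.

\begin{corollary}\label{cor:laws}
Suppose that \eqref{eq:stable} holds and that $\pi_k\ge\pi_*>0$. Write $L_k=L(\theta_k)$. Below, $c>0$ depends only on the data, on $\pi_*$ and on an upper bound for $\norm{\omega_0}^2+V_*$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Touching classes.} Suppose that $x=(x',x_d)$ has density bounded below on a set $\{x'\in U,\ |x_d-\varphi(x')|\le h_0\}$ of positive volume, on which $y=\operatorname{sign}(x_d-\varphi(x'))$. Then $S_k\ge cL_k^{-1/2}$ whenever $L_k\le c$.
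\item \emph{Power-law spectrum.} Let $x\sim N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$ with $\lambda_j\asymp j^{-\mathsf a}$ and $(\E\,yx_j)^2/\lambda_j\asymp j^{-1-\mathsf b}$, where $0<\mathsf b<\mathsf a$. Then $S_k\ge cL_k^{-(\mathsf a-\mathsf b)/(2\mathsf b)}$ whenever $d^{-\mathsf b}/c\le L_k\le c$, with $c$ independent of $d$.
\item \emph{Random labels.} Take $n$ inputs of norm at most one with independent uniform $\pm1$ labels, and a multilayer perceptron with $D$ layers, activation $\sigma$ and any width. With probability at least $1-\zeta$, for all such $k$,
\[
\frac{S_k}{\pi_*^2}\ge\left(\frac{\zeta^2n\,(\frac12-L_k)_+^2}{16D}\right)^{1/D}-1-\norm{\theta_0}^2-V_* .
\]
\end{enumerate}
\end{corollary}

In case (a), gradient descent cannot bring the loss below order $\eta^2$ while it is $\epsilon$-stable with $S_k\le2/\eta$. The bound in (c) is informative when $\norm{\theta_0}^2\ll n^{1/D}$.

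\section{Discussion}

\subsection{Takeaways from the Analysis}

The task does not require large sharpness. The loss has the form $\mathcal L(\phi,\delta w)$ with $\mathcal L$ independent of $\delta$. For $\delta\le1$, its Hessian at $(\phi,v/\delta)$ has norm at most $\norm{\nabla^2\mathcal L(\phi,v)}$. Every representable function of $(u,\xi)$ therefore has a representation whose sharpness is bounded uniformly in $\delta$. That representation assigns all of the amplification to $w$. Gradient descent instead shares it between $w$ and the later layers, and the later layers' share appears as curvature.

\subsection{Implications for Neural Network Training}

\paragraph{Feature Learning.} The monotonicity inequality ties the growth of the gain to the movement of the network. This agrees with the observation that very wide networks in the lazy regime sharpen little \citep{cohen21}.

\paragraph{Large Steps and Small Batches.} In Theorem~\ref{thm:relu}, the quadratic variation $V_k$ can substitute for sharpness. Oscillation at the edge and minibatch noise both add to it. This suggests why both allow steep functions to be learned at lower sharpness than gradient flow needs.

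\section{Future Work}\label{sec:future}

\subsection{Beyond Scale Separation}

Theorems~\ref{thm:main} and~\ref{thm:edge} take $\delta\to0$ for a fixed network, and we have not optimized their dependence on width or depth. Theorem~\ref{thm:relu} needs no scale separation, but it bounds the sharpness given the loss and does not prove that the loss becomes small. We have not measured how much of the sharpening on real datasets is due to this mechanism.

\subsection{Networks Without an Amplifier}

For a plain tanh network with general strong features, we prove that the gain is monotone but not that it is unbounded. Also, before the edge the monotone quantity is a lower bound on $S$. We do not claim that $S$ itself increases at every step.

\subsection{Gradient Descent After the Edge}

Theorem~\ref{thm:edge} concerns the constrained trajectory in continuous time. That gradient descent tracks such a trajectory is the subject of \citep{damian,central,berthier}, and it is neither used nor proved here.

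\begin{thebibliography}{99}\small
\bibitem[Agarwala et~al.(2023)]{agarwala} A.~Agarwala, F.~Pedregosa, J.~Pennington. Second-order regression models exhibit progressive sharpening to the edge of stability. \emph{ICML}, 2023.
\bibitem[Berthier(2026)]{berthier} R.~Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034, 2026.
\bibitem[Bolte et~al.(2007)]{bolte} J.~Bolte, A.~Daniilidis, A.~Lewis, M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
\bibitem[Cohen et~al.(2021)]{cohen21} J.~Cohen, S.~Kaur, Y.~Li, J.~Z.~Kolter, A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Cohen et~al.(2025)]{central} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z.~Kolter, J.~D.~Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
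\bibitem[Damian et~al.(2023)]{damian} A.~Damian, E.~Nichani, J.~D.~Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem[Du et~al.(2018)]{du} S.~Du, W.~Hu, J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Even et~al.(2023)]{even} M.~Even, S.~Pesme, S.~Gunasekar, N.~Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. \emph{NeurIPS}, 2023.
\bibitem[Falconer(1983)]{falconer} K.~J.~Falconer. Differentiation of the limit mapping in a dynamical system. \emph{J. London Math. Soc.} 27, 1983.
\bibitem[Golowich et~al.(2018)]{golowich} N.~Golowich, A.~Rakhlin, O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Jastrz\k{e}bski et~al.(2020)]{jastrzebski} S.~Jastrz\k{e}bski et al. The break-even point on optimization trajectories of deep neural networks. \emph{ICLR}, 2020.
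\bibitem[Li et~al.(2022)]{li} Z.~Li, Z.~Wang, J.~Li. Analyzing sharpness along GD trajectory: progressive sharpening and edge of stability. \emph{NeurIPS}, 2022.
\bibitem[Litman(2026)]{litman} E.~Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem[Liu et~al.(2025)]{liu} L.~Liu, Z.~Zhang, S.~Du, T.~Zhao. A minimalist example of edge-of-stability and progressive sharpening. \emph{NeurIPS}, 2025.
\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu, J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Ma and Ying(2021)]{ma} C.~Ma, L.~Ying. On linear stability of SGD and input-smoothness of neural networks. \emph{NeurIPS}, 2021.
\bibitem[MacDonald et~al.(2023)]{macdonald} L.~E.~MacDonald, J.~Valmadre, S.~Lucey. On progressive sharpening, flat minima and generalisation. Preprint, 2023.
\bibitem[Marion and Chizat(2024)]{marion} P.~Marion, L.~Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. \emph{NeurIPS}, 2024.
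\bibitem[Mulayoff et~al.(2021)]{mulayoff} R.~Mulayoff, T.~Michaeli, D.~Soudry. The implicit bias of minima stability: a view from function space. \emph{NeurIPS}, 2021.
\bibitem[Nguyen et~al.(2026)]{nguyen} Q.~Nguyen, R.~Yadav, P.~Mody, M.~Schmidt. A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.
\bibitem[Rosenfeld and Risteski(2024)]{rosenfeld} E.~Rosenfeld, A.~Risteski. Outliers with opposing signals have an outsized effect on neural network optimization. \emph{ICLR}, 2024.
\bibitem[Simon et~al.(2026)]{simon} J.~Simon et al. There will be a scientific theory of deep learning. arXiv:2604.21691, 2026.
\bibitem[Wu and Su(2023)]{wu} L.~Wu, W.~J.~Su. The implicit regularization of dynamical stability in stochastic gradient descent. \emph{ICML}, 2023.
\bibitem[Yoo et~al.(2025)]{yoo} G.~Yoo, M.~Song, C.~Yun. Understanding sharpness dynamics in NN training with a minimalist example. \emph{ICML}, 2025.
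\end{thebibliography}

\appendix

\section{A Toy Model for Self-Amplification}\label{app:toy}

Let $f=a(\delta w\xi+b)$, with $y=\xi$ uniform on $\{\pm1\}$. Then $L=\frac12(1-\delta aw)^2+\frac12a^2b^2$ and $\Ls=\frac12$. Gradient flow from $a=w=1$, $b=0$ keeps $b=0$ and $a=w$, with $\dot a=\delta(1-\delta a^2)a$. For $\delta\le1/2$ the top Hessian eigenvector is the $b$ direction, so
\[
S=a^2,\qquad Q/\delta=a^2(1-\delta a^2/2),\qquad\Dir=a^4 .
\]
Thus $S\asymp Q/\delta$, $S\le e^{2\delta t}$ and $\Dir=S^2$. The exponents in Theorems~\ref{thm:main} and~\ref{thm:relu} therefore cannot be improved in general. The flow ends at sharpness $1/\delta$, although the minimizer $(a,w,b)=(1,1/\delta,0)$ has sharpness $1+\delta^2$.

\section{Proofs}

\subsection{Properties of the Loss Near the Valley}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
For $\phi\in\V$, the output $g_\phi(u)$ minimizes the conditional risk for almost every $u$. By strict convexity it equals a function $g^\star(u)$ that does not depend on $\phi$, and $\E[\nabla\ell(g^\star(u),y)\mid u]=0$. Hence $\nabla_b^2L_0=\E[J^\top\nabla^2\ell(g^\star,y)J]$. By compactness, $\nabla^2\ell(g^\star,y)\succeq\mu_0I$ almost surely for some $\mu_0>0$. Taking traces gives $mS_0\ge\mu_0\E\norm{J}_F^2$. On the other hand, \eqref{eq:G} and the Cauchy--Schwarz inequality give
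\[
\norm{G}^2\le\E\big[\norm{\nabla\ell(g^\star,y)}^2\norm{\xi}^2\big]\;\E\norm{J}_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(A) Multiply $W,b,V_l$ by $e^{-s}$ and $U_l,A$ by $e^s$. At $w=0$ every $z_l$ is multiplied by $e^{-s}$, so $g$ is unchanged. Differentiating this identity in $b$ shows that $J$ is multiplied by $e^s$. Let $X$ be the derivative of the transformation at $s=0$. Then $\norm{X}\le\norm{\phi}$.

(B) Let $u_i$ be the values of $u$. Let $\mathsf E$ be the matrix with rows $e(u_i)^\top$, and let $\Psi$ be the vector with entries $a^\top\psi_\vartheta(Wu_i+b)$. Let $X$ have $a$-component $a$, $\beta$-component $-\mathsf E^+\Psi$, and all other components zero. Since $\mathsf E\mathsf E^+=I$, we have $\partial_Xg=0$. Since $J$ is linear in $a$ and independent of $\beta$, we have $\partial_XJ=J$. On $\V$ we have $\Psi=g^\star-\mathsf E\beta$, so the $\beta$-component equals $\mathsf E^+\mathsf E\beta-\mathsf E^+g^\star$. As $\mathsf E^+\mathsf E$ is an orthogonal projection, we may take $K=\norm{\mathsf E^+g^\star}$.
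\end{proof}

From now on let $r:=\delta\rho$ and $h:=\delta\ip{w}{G(\phi)}$.

\begin{lemma}[Local Estimates]\label{lem:local}
Consider points with $\norm{\phi}\le\bar R$, $r\le r_0\le1$ and $Q\ge\delta/R$. With constants depending on $R$ and $\bar R$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Q=h-\Delta+O(r^2)$. Moreover $\delta,Q,\Delta=O(r)$ and $\norm{\nabla L}=O(\sqrt r)$.
\item $-\nabla_wL=\delta G+O(\delta r)$.
\item Uniformly as $r_0\to0$, we have $\nabla^2L\succeq-o(1)I$, $\ \gamma\le\norm{G}+o(1)$ and $S\ge c_0\norm{G}^2-o(1)$.
\item Under Assumption~\ref{as:amp}, $-X\cdot\nabla_\phi L=h+O(r^2)$, and $\norm{X}\le\norm{\phi}+K+1$ if $r_0$ is small.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L=\mathcal L(\phi,\delta w)$ for a smooth function $\mathcal L$ that does not depend on $\delta$. Taylor expansion in the second argument gives (ii) and the identity in (i). It also gives the identity in (iv), because $\partial_XL_0=0$ and $\partial_XG=G$. Since $Q\ge\delta/R$, $\Delta\ge0$ and $h=O(r)$, we obtain $\delta,Q,\Delta=O(r)$. The function $\Delta$ is smooth and nonnegative, so $\norm{\nabla\Delta}^2=O(\Delta)$ on bounded sets. This proves (i).

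Along any sequence with $r\to0$, we have $\delta\to0$, and every limit point $\bar\phi$ of $\phi$ lies in $\V$. Along the corresponding subsequence, $\nabla^2L\to\operatorname{diag}(\nabla^2L_0(\bar\phi),0)\succeq0$. The claims about the Hessian and about $\norm X$ now follow by compactness from Lemma~\ref{lem:gain} and Assumption~\ref{as:amp}. Finally, $\gamma=Q/r\le\norm{G}+O(r)$ by (i).
\end{proof}

Taking $\bar R=R$ shows that, for small $\delta$, an $R$-admissible point has
\begin{equation}\label{eq:start}
\gamma\ge R^{-2}\qquad\text{and}\qquad c_R\le\rho\le R,
\end{equation}
where $c_R>0$ depends only on $R$, the network and the data.

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas, which are proved in Appendix~\ref{app:aux}. The first is a version of Lemma~\ref{lem:simple} that tolerates errors.

\begin{lemma}[Robust Self-Amplification]\label{lem:robust}
Let $\theta(t)$ be Lipschitz on an interval starting at $t_0$, with $\rho>0$. Let $\Qt(t):=\Qt(t_0)+\int_{t_0}^t\norm{\dot\theta}^2$ with $\Qt(t_0)>0$, and put $s:=\log\rho$. Suppose that, almost everywhere,
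\[
\rho\dot\rho\ge(1-\varepsilon(t))\Qt,\qquad\text{where}\quad0\le\varepsilon\le\bar\varepsilon\le\tfrac12\quad\text{and}\quad\int\varepsilon\,ds\le\bar\varepsilon .
\]
Define $\nu\ge0$ by $\norm{\dot\theta}^2=(1+\nu^2)\dot\rho^2$. For $B\ge0$ let $N:=\int\nu^2ds$ and $p:=(B+\int\nu\,d\rho)/\rho$, with integrals taken from $t_0$ to $t$. Then
\begin{gather}
\log\frac{\Qt(t)}{\rho(t)}-\log\frac{\Qt(t_0)}{\rho(t_0)}\ge(1-\bar\varepsilon)N-\bar\varepsilon,\label{eq:mono}\\
\norm{\dot\phi}\le\nu\dot\rho,\qquad B+\norm{\phi(t)-\phi(t_0)}\le p\rho,\qquad p^2+\int p^2ds\le p(t_0)^2+N.\label{eq:hardy}
\end{gather}
\end{lemma}

Fix a large $\bar R$. Let $\tau$ be the smallest of $T_M$, $T/\delta$ and the first time at which $\norm{\theta}=\bar R$. The second lemma says that gradient descent obeys the energy identity of gradient flow to leading order, even though $\eta$ is not small.

\begin{lemma}[Energy Lemma]\label{lem:energy}
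On $[0,\tau]$ we have $Q\ge\delta/R$. For every iteration time $t_1\le\tau$ there is $t_0\in[t_1,\tau]$ such that
\begin{enumerate}[label=(\roman*)]
\item $Q(t)\ge Q(t_1)$ and $\norm{\theta(t)-\theta(t_1)}=o(1)$ for $t\in[t_1,t_0]$;
\item $Q(t_0)+\int_{t_0}^t\norm{\dot\theta}^2\le Q(t)+o(\delta)$ for $t\in[t_0,\tau]$.
\end{enumerate}
The errors are uniform in $t_1$ and $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T_M=0$, the claims follow from Lemma~\ref{lem:local}(iii) and \eqref{eq:start}. Assume that $T_M>0$. On $[0,\tau]$, Lemma~\ref{lem:local} applies with $r\asymp\delta$. In particular, $\rho$ and $\gamma$ are bounded above and below, and part (iii) gives the sharpness bound in (a).

The velocity $\dot\theta(t)$ equals $-\nabla L$ at the most recent iterate, which lies within $O(\sqrt\delta)$ of $\theta(t)$. Parts (i) and (ii) of Lemma~\ref{lem:local} therefore give
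\begin{equation}\label{eq:radial}
\dot w=\delta G(\phi(t))+o(\delta),\qquad\rho\dot\rho=h+o(\delta)\ge Q-o(\delta).
\end{equation}
Given $t_1$, take $t_0$ from Lemma~\ref{lem:energy} and set $\Qt(t_0)=Q(t_0)$. Then $\Qt\le(1+o(1))Q$. The range of $s$ is bounded, so Lemma~\ref{lem:robust} applies on $[t_0,\tau]$ with $\bar\varepsilon=o(1)$. The left side of \eqref{eq:mono} is bounded, so $N=O(1)$, and
\begin{equation}\label{eq:gamma}
\log\gamma(t)\ge\log\gamma(t_1)+N(t)-o(1).
\end{equation}
With $B=0$, \eqref{eq:hardy} gives $N\ge\norm{\phi(t)-\phi(t_0)}^2/\rho^2$. Together with Lemma~\ref{lem:energy}(i), this proves the monotonicity bound on $[t_1,\tau]$.

Next we remove the stopping at $\bar R$. Let $G_M:=\sqrt{(M+1)/c_0}$. For small $\delta$, we have $\norm{G}\le G_M$ and $\gamma\le2G_M$ on $[0,\tau]$. By \eqref{eq:radial}, $\rho\le R+2G_MT$. By monotonicity with $t_1=0$ and \eqref{eq:start},
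\[
\norm{\phi(t)-\phi(0)}^2\le\rho^2\log(4G_MR^2).
\]
These bounds do not involve $\bar R$. Choosing $\bar R$ large gives $\tau=\min(T_M,T/\delta)$, which proves (a).

For (b), take $t_1=0$ and $B=\norm{\phi(t_0)}+K+2$. Evaluate $X$ at the most recent iterate. Lemma~\ref{lem:local}(iv), \eqref{eq:radial} and \eqref{eq:hardy} give
\[
(1-o(1))\rho\dot\rho\le X\cdot\dot\phi\le(p\rho)(\nu\dot\rho).
\]
Hence $p^2+\nu^2\ge2p\nu\ge2-o(1)$. By \eqref{eq:hardy},
\[
2N+p(t_0)^2\ge\int(p^2+\nu^2)\,ds\ge2\log\frac{\rho(t)}{\rho(t_0)}-o(1).
\]
By \eqref{eq:start}, $p(t_0)\le(R+K+2)/c_R+o(1)$. Substituting into \eqref{eq:gamma} yields $\gamma\ge c_1\rho$, where $c_1>0$ depends only on $R$, $K$ and $c_R$. After decreasing $c_1$, this also holds on $[0,t_0]$, by Lemma~\ref{lem:energy}(i).

Now \eqref{eq:radial} gives $\dot\rho\ge\delta\gamma/2\ge c_1\delta\rho/2$, so $\rho\ge c_Re^{c_1\delta t/2}$. For small $\delta$,
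\[
S\ge\frac{c_0}{2}\gamma^2\ge\frac{c_0c_1}{2}\,\frac Q\delta\ge\frac{c_0c_1^2}{2}\rho^2 .
\]
This proves both growth bounds up to $\min(T_M,T/\delta)$, with $c$ independent of $T$, $M$ and $\eta$. Choosing $T$ with $ce^{cT}>M$ forces $T_M<T/\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
Here $O(\cdot)$ may depend on $\bar R$, while $C$ may not. The velocity is the projection of $-\nabla L$ onto a closed convex cone, so $\dot Q=\norm{\dot\theta}^2$. In particular $Q\ge\delta/R$. Let $[0,\tau']\subseteq[0,\tau]$ be the maximal interval on which $\gamma\ge1/(2R^2)$. On this interval $r=Q/\gamma\le r_0:=2R^2Q_*$. We will choose $Q_*$ small in terms of $\bar R$.

\emph{The constraint barely acts on $w$.} For small $r_0$, the elements of $\partial S$ at points with $S=2/\eta$ are bounded away from zero. Otherwise, take a sequence with $r\to0$ and $\nabla^3L[\Sigma]\to0$. Along a subsequence, $\phi$ converges to a point of $\V$ with $S_0=2/\eta$, and $\Sigma$ converges to a matrix supported on the top eigenspace of $\nabla^2L_0$. The limit contradicts Assumption~\ref{as:reg}.

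By Moreau's decomposition, $-\nabla L=\dot\theta+\lambda n$ with $\lambda\ge0$, $n\in\partial S$ and $\lambda\norm{n}\le\norm{\nabla L}$. Thus $\lambda=O(\sqrt r)$. Each derivative in $w$ carries a factor $\delta$, so the $w$-component of $n$ is $O(\delta)$. Therefore
\begin{equation}\label{eq:radial2}
\dot w=\delta G+O(\delta\sqrt r),\qquad\rho\dot\rho=h+O(r^{3/2})\ge(1-O(\sqrt r))\,Q .
\end{equation}

\emph{The gain stays bounded above and below.} By \eqref{eq:radial2}, $r$ is increasing, so $\int\sqrt r\,ds\le2\sqrt{r_0}$. For small $Q_*$, Lemma~\ref{lem:robust} applies with $t_0=0$, $\Qt=Q$, $\bar\varepsilon=1/4$ and $B=R+K+1$. By \eqref{eq:mono}, $\gamma\ge e^{-1/4}R^{-2}$, and so $\tau'=\tau$. Since $S\le2/\eta$, Lemma~\ref{lem:local}(iii) gives $\gamma,\norm{G}\le C$. Then \eqref{eq:mono} and \eqref{eq:hardy} give
\begin{equation}\label{eq:budget}
\int\nu^2ds+\int p^2ds+\sup p^2\le C .
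\end{equation}
By \eqref{eq:radial2}, $\delta/C\le\dot\rho\le C\delta$, so $\rho$ is within a factor $C$ of $1+\delta t$. Since $\norm\phi\le p\rho$ and $Q=\delta\gamma\rho$, this proves \eqref{eq:size}.

\emph{The gradient is large compared with the velocity.} By Lemma~\ref{lem:local}(iv) and \eqref{eq:radial2}, we have $\norm{X}\norm{\nabla L}\ge\rho\dot\rho/2$. Hence
\[
\chi^2\le\frac{4\norm{X}^2(1+\nu^2)}{\rho^2}.
\]
Using $\norm{X}\le p\rho$ and \eqref{eq:budget} gives $\int\chi^2ds\le C$. Since $ds/dt=\dot\rho/\rho\ge C^{-1}(t+1/\delta)^{-1}$, this is the first bound in \eqref{eq:align}. Using instead $\norm X\le\bar R+K+1$ and $dt\le C\rho\,ds/\delta$ gives
\[
\int\chi^2dt\le\frac{C\bar R^2}{\delta}\int\frac{1+\nu^2}{\rho}\,ds\le\frac{C\bar R^2}{\delta}\cdot\frac{1+N}{\rho(0)},
\]
which is the second bound.
\end{proof}

\subsection{Proofs for Random Initialization}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
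On each fixed time interval, the trajectory converges to the coarse one as $\delta\to0$, with $w\to w_0$. If the coarse trajectory ever has $S_0>M$, we are done. Otherwise $\eta S_0(\phi^\star)<2$.

Near $\phi^\star$, the descent lemma and $\norm{\nabla L_0}^2\ge\mu\Delta$ show that a coarse step contracts $\sqrt\Delta$ by a factor $q<1$. The function $\sqrt\Delta$ is locally Lipschitz, and the true step differs from the coarse step by $O(\delta)$. So near $(\phi^\star,w_0)$,
\[
\sqrt{\Delta_{k+1}}\le q\sqrt{\Delta_k}+O(\delta),\qquad\norm{\theta_{k+1}-\theta_k}=O(\sqrt{\Delta_k}+\delta).
\]
For gradient flow, the same bounds hold for the time-one map. Sum them from a large fixed step $k_0$ up to a time $t_\delta\asymp\delta^{-1/2}$. The total displacement is $O(\sqrt{\Delta_{k_0}}+\sqrt\delta)$, so the trajectory stays in the neighborhood. Since $k_0$ is arbitrary, $\theta(t_\delta)\to(\phi^\star,w_0)$. Also $\Delta(t_\delta)=O(\delta^2)$. By \eqref{eq:expansion},
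\[
Q(t_\delta)=\delta\ip{w_0}{G^\star}+o(\delta)\ge-\delta\norm{G^\star}(\epsilon_*+o(1)).
\]
Choose $r_*>0$ such that $\norm{G}\ge\norm{G^\star}/2$ within distance $2r_*$ of $\phi^\star$. Continue until $T_M$ or until the first iterate at distance at least $r_*$ from $(\phi^\star,w_0)$. During this period $L\le L(\theta(t_\delta))$, so $\Delta=O(\delta)$ and the steps are $O(\sqrt\delta)$. Moreover $\norm{\dot\theta}\ge\norm{\dot w}\ge\delta\norm{G^\star}/3$.

By the descent lemma, $Q$ increases by at least $(1-\eta M/2)\int\norm{\dot\theta}^2$. As $Q=O(\delta)$, the period lasts $O(1/\delta)$. If it ends before $T_M$, the path has length at least $r_*-o(1)$, and so at its end
\[
Q\ge\delta\norm{G^\star}\big[(1-\eta M/2)\,r_*/3-\epsilon_*-o(1)\big].
\]
Taking $\epsilon_*:=(1-\eta M/2)r_*/6$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Here $\Delta=\frac12\sum_i\mathbb{P}(u_i)(g_\phi(u_i)-\E[y\mid u_i])^2$. The matrix $\mathsf E$ has full row rank, so the gradient in $\beta$ alone gives $\norm{\nabla L_0}^2\ge\mu\Delta$ everywhere. For the same reason, $\V$ is the graph of an analytic function of the remaining parameters and of the component of $\beta$ in $\ker\mathsf E$. It is thus a connected analytic manifold, and $\nabla^2L_0$ is positive definite on its normal spaces.

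If the coarse trajectory ever has $S_0>M$, then $T_M<\infty$ for small $\delta$. Otherwise the descent lemma shows that $\Delta$ decays geometrically and that the path has finite length. It then converges to some $\phi^\star\in\V$ with $S_0(\phi^\star)\le M$. We claim that $G(\phi^\star)\ne0$ for almost every such $\phi_0$.

On $\V$, with $z_i=Wu_i+b$,
\[
G=\sum_i\mathbb{P}(u_i)\,\nabla(a^\top\psi_\vartheta)(z_i)\operatorname{Cov}(y,\xi\mid u_i)^\top .
\]
By affine independence, the $z_i$ can be varied one at a time. Since $\nabla(a^\top\psi_\vartheta)$ is nonconstant for some $a$ and $\vartheta$, the map $G$ is not identically zero on $\V$. By analyticity, its zero set $Z$ is null in $\V$.

Let $F$ be the coarse gradient descent map, or the time-one map of the coarse flow. It fixes $\V$ pointwise, and at points with $\eta S_0<2$ its normal eigenvalues lie inside the unit circle. In this situation $\lim_kF^k$ is a $C^1$ map near those points \citep{falconer}. It restricts to the identity on $\V$, so it is locally a submersion onto $\V$, and the local preimage of $Z$ is null. Preimages of null sets under $F$ are also null. For the flow, $F$ is a local diffeomorphism. For gradient descent, $\det(I-\eta\nabla^2L_0)$ is analytic, and it is nonzero at a fixed reference point for all but finitely many $\eta$. A countable union proves the claim.

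Given $\phi_0$, the variable $\ip{w_0}{G^\star}/\norm{G^\star}$ is $N(0,\varsigma^2)$. It is at least $-\epsilon_*$ with probability at least $1/2$, and this probability tends to $1$ as $\varsigma\to0$. On that event, Lemma~\ref{lem:entry} and Theorem~\ref{thm:main}(b) give $T_M=O(1/\delta)$ for all small $\delta$. Fatou's lemma and dominated convergence finish the proof.
\end{proof}

\subsection{Proofs for Piecewise Linear Networks}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
With the active branches fixed, $f$ is linear in $a$ and linear in $\omega$. Hence $a\cdot\nabla_af=f=\omega\cdot\nabla_\omega f$ for every example. In one gradient step, the first-order changes of $\norm\omega^2$ and $\norm a^2$ therefore agree. So $\norm\omega^2-\norm a^2$ increases by at most $\norm{\theta_{j+1}-\theta_j}^2$, and
\begin{equation}\label{eq:balance}
\norm{W_k}_F^2\le\norm{\omega_k}^2\le\norm{\omega_0}^2+V_k+\norm{a_k}^2 .
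\end{equation}
By linearity, the $\omega$-block of the Hessian is $\E[\nabla_\omega f\,\nabla_\omega f^\top]$. Its sub-block for $b'$ gives
\[
S\ge\norm{\E\nabla_{b'}f}^2=\pi^2\norm a^2 .
\]
Its sub-block for $b$, together with $\nabla_xf=W^\top\nabla_bf$, gives
\[
\Dir=\operatorname{tr}\big(W^\top\E[\nabla_bf\,\nabla_bf^\top]W\big)\le S\norm W_F^2 .
\]
Combining these three inequalities proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:laws}]
Let $A:=\norm{\omega_0}^2+V_*$. Theorem~\ref{thm:relu} gives $S\ge\min\{\Dir/(2A),\pi_*\sqrt{\Dir/2}\}$. For (a) and (b) it therefore suffices to bound $\Dir$ from below. The function $f$ is continuous and piecewise affine in $x$, so our $\nabla_xf$ is its true gradient almost everywhere.

(a) Restrict $f$ to the line $s\mapsto(x',\varphi(x')+s)$. For $0<s<l\le h_0$,
\[
2\le|f(s)-1|+|f(-s)+1|+\int_{-l}^l|f'| .
\]
Squaring and integrating over $s\in(0,l)$ gives $4l\le3\int_{-l}^l(f-y)^2+6l^2\int_{-l}^l(f')^2$. Integrating over $x'\in U$ gives $c_2l\le L+l^2\Dir$ for some $c_2>0$. If $L\le c_2h_0/2$, take $l=2L/c_2$ to obtain $\Dir\ge c_2^2/(4L)$.

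(b) Let $f_j:=\E[fx_j]/\sqrt{\lambda_j}$ and $y_j:=\E[yx_j]/\sqrt{\lambda_j}$. Bessel's inequality gives $\sum_j(f_j-y_j)^2\le2L$. In the stated range we can choose $i\asymp L^{-1/\mathsf b}$ with $2i\le d$ and $\sum_{j\ge i}y_j^2\ge8L$. Then $\sum_{j\ge i}f_j^2\ge2L$. Gaussian integration by parts gives $f_j=\sqrt{\lambda_j}\,\E\,\partial_jf$. Hence
\[
\Dir\ge\sum_{j\ge i}f_j^2/\lambda_j\gtrsim L^{1-\mathsf a/\mathsf b}.
\]

(c) For each hidden layer $l$, the output with fixed branches is linear in $(W_l,b_l,\dots,b_{D-1})$. The proof of \eqref{eq:balance} thus gives $\norm{W_l}_F^2+\norm{b_l}^2\le\norm{\theta_0}^2+V_*+S/\pi_*^2$. Append a constant unit to the input and to each hidden layer. The network then has no biases, its inputs have norm at most $\sqrt2$, and each of its $D$ weight matrices has squared Frobenius norm at most
\[
\Lambda:=1+\norm{\theta_0}^2+V_*+S/\pi_*^2 .
\]
We use \citep[Theorem~1]{golowich}. For a $1$-Lipschitz positively homogeneous activation, it bounds the Rademacher complexity of such networks with Frobenius norms at most one by $\sqrt2(\sqrt{2D\log2}+1)/\sqrt n\le4\sqrt{D/n}$. By Markov's inequality and homogeneity, with probability at least $1-\zeta$, simultaneously for all networks,
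\[
\frac12-L\le\frac1n\sum_iy_if(x_i)\le\frac4\zeta\sqrt{\frac Dn}\,\Lambda^{D/2}.
\]
Solving for $\Lambda$ gives the claim.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
The hypothesis gives $\dot\rho>0$, so $s$ can serve as the time variable. Since $\norm{\dot\theta}^2\ge\dot\rho^2+\norm{\dot\phi}^2$, the number $\nu$ is well defined and $\norm{\dot\phi}\le\nu\dot\rho$. Integrating gives the second inequality in \eqref{eq:hardy}. Next,
\[
\frac{d\log\Qt}{ds}=(1+\nu^2)\frac{\rho\dot\rho}{\Qt}\ge(1-\varepsilon)(1+\nu^2).
\]
Subtracting $1$ and integrating gives \eqref{eq:mono}. Finally, $dp/ds=\nu-p$, so
\[
\frac{d(p^2)}{ds}=2p\nu-2p^2\le\nu^2-p^2 .
\]
Integrating gives the last inequality in \eqref{eq:hardy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For gradient flow, take $t_0=t_1$. Now let $\eta>0$ and write $\nabla L_k:=\nabla L(\theta_k)$. Since $S\le M$ before $\tau$, the descent lemma gives
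\[
Q(t)-Q(t_1)\ge(1-\eta M/2)\int_{t_1}^t\norm{\dot\theta}^2\qquad(t_1\le t\le\tau).
\]
In particular $Q\ge\delta/R$, so Lemma~\ref{lem:local} applies with $r=O(\delta)$. It gives $Q=O(\delta)$. Hence $\int_0^\tau\norm{\dot\theta}^2=O(\delta)$, and $\sum_k\norm{\nabla L_k}^2=O(\delta)$ over the steps completed before $\tau$.

If fewer than $\lceil\delta^{-1/2}\rceil$ complete steps remain after $t_1$, take $t_0=\tau$. Otherwise, one of the next $\lceil\delta^{-1/2}\rceil$ steps has $\norm{\nabla L_j}^2=O(\delta^{3/2})$, and we take $t_0=\eta j$. In both cases the Cauchy--Schwarz inequality bounds the displacement on $[t_1,t_0]$ by $O(\delta^{1/4})$. This proves (i), and (ii) is trivial if $t_0=\tau$.

Let $H_k$ be the average of $\nabla^2L$ over a complete step $k\ge j$, so that $\nabla L_{k+1}=(I-\eta H_k)\nabla L_k$. By Lemma~\ref{lem:local}(iii), each eigenvalue $\lambda$ of $H_k$ lies in $[-o(1),M]$. It therefore satisfies $\lambda(2-\eta\lambda)\ge(2-\eta M)\lambda-o(1)$. Consequently,
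\[
\norm{\nabla L_k}^2-\norm{\nabla L_{k+1}}^2\ge\eta(2-\eta M)\,\nabla L_k^\top H_k\nabla L_k-o(1)\norm{\nabla L_k}^2 .
\]
Sum this from $j$ to $i-1$, for any $i$ with $\eta i\le\tau$, and use $H_k\succeq-o(1)I$. We obtain
\[
\sum_{j\le k<i}\nabla L_k^\top H_k\nabla L_k\le o(\delta)\qquad\text{and}\qquad\norm{\nabla L_i}^2=o(\delta).
\]
By Taylor's theorem,
\[
Q(\theta_{k+1})-Q(\theta_k)=\eta\norm{\nabla L_k}^2-\frac{\eta^2}{2}\nabla L_k^\top H_k\nabla L_k+O(\norm{\nabla L_k}^3).
\]
The cubic terms sum to $O(\delta^{3/2})$. A final incomplete step contributes $O(\norm{\nabla L_i}^2)=o(\delta)$. Summing proves (ii).
\end{proof}

\end{document}
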